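# POINTWISE REGRESSION WITH MANY INTERACTING LINEAR COVARIATES: MINIMAX EXPONENT AND ORACLE PROPERTY UNDER UNIFORM DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate is *linear* when the regression function is affine in it, the other covariates being held fixed. Giordano and Parrella showed that, in low dimension, such covariates do not slow down pointwise estimation, even when they interact. We determine what they cost in any dimension. The design is uniform on $[-1,1]^d$. The regression function is bounded and $\beta$-Hölder in at most $k$ unknown covariates, with $\beta$ and $k$ fixed and known. All the other covariates are linear, with no restriction on sparsity or on the order of the interactions. With $\nu=n/\log(2d)\to\infty$, we find the minimax risk at every point $\mathbf x$, up to a factor $\nu^{o(1)}$, through a formula with one factor per coordinate. The rate $\nu^{-2\beta/(2\beta+k)}$ is attainable if and only if $\|\mathbf x\|$ stays bounded, and its exponent is attainable if and only if $\|\mathbf x\|^2=o(\log\nu)$. When $\max_j|x_j|\to0$, the exponent has a closed form with two phase transitions. If $\|\mathbf x\|$ is bounded and the nonlinear effects are bounded away from zero, the nonlinear covariates are selected consistently, and the oracle rate $n^{-2\beta/(2\beta+k)}$ holds, whenever $\log d=o(n)$. For $d=n^{o(1)}$, the formula extends to independent covariates with unknown densities bounded above and below.

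**Keywords:** multivariate nonparametric regression, oracle property, minimax risk, complex interpolation.

**AMS classifications:** 62G08, 62G20, 62C20, 46B70.

## 1. Introduction

Consider $n$ independent observations from the model

$$Y_i=m(\mathbf X_i)+\varepsilon_i,\qquad \mathbf X_i=(X_i(1),\dots,X_i(d))\in[-1,1]^d, \tag{1}$$

where the errors are conditionally centred and have bounded conditional variance. We want to estimate $m$ at a given point $\mathbf x=(x_1,\dots,x_d)$. An unknown set $C$ contains at most $k$ *nonlinear covariates*, and $m$ is affine in each of the remaining ones. Thus

$$m(\mathbf u)=\sum_{U\subseteq C^c}g_U(\mathbf u_C)\prod_{j\in U}u_j. \tag{2}$$

We ask that $m$ be bounded and $\beta$-Hölder in $\mathbf u_C$. All $2^{d-|C|}$ coefficient functions $g_U$ may be nonzero, so the number $r$ of relevant covariates may equal $d$.

Much of the literature assumes that $r$ is small. Examples are the RODEO of Lafferty and Wasserman (2008), the procedure of Bertin and Lecué (2008), and the selection thresholds of Comminges and Dalalyan (2012). Yang and Tokdar (2015) obtain integrated minimax rates for sparse functions and for sums of such functions. Samarov et al. (2005) and Zhang et al. (2011) separate linear from nonlinear effects when the linear part is additive. For multi-affine polynomials on the discrete cube, Eskenazis and Ivanisvili (2022) and van Doornmalen et al. (2026) work with low degree or few terms.

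Model (2) is the setting of Giordano and Parrella (Working Paper 3.232, hereafter GP). They assume a uniform design, Gaussian errors, four bounded derivatives and nonzero curvature at $\mathbf x$. Their Theorems 1 and 2 give consistent selection and a squared error $O_p(n^{-4/(4+k)})$, whatever the number of linear covariates. The dimension is fixed, and their Remark 3 extends the selection result to $d=O(\log n/\log\log n)$. For non-uniform designs their rate drops to $n^{-4/(4+r)}$. The closest later work is the GRID method of Giordano, Lahiri and Parrella (2020). It gives selection consistency and an oracle risk property for $d=O(n^a)$ and $r=O(n^\gamma)$ with $\gamma<1$, under moment conditions that depend on $a$.

These results give sufficient conditions. To our knowledge, it has not been determined when the linear covariates stop being free, or what they cost from then on. The aim of this paper is to answer both questions. Write $\alpha=2\beta/(2\beta+k)$ and $\nu=n/\log(2d)$. The first three contributions concern the uniform design.

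- For every $d$ and every $\mathbf x$, the minimax risk is, up to a factor $\nu^{o(1)}$,
$$\inf_{0\le\theta\le\alpha}\ \nu^{-\theta}\prod_{j=1}^dN(\theta,x_j)^2,$$
where $N(\theta,x_j)$ is a complex interpolation norm on $\mathbb C^2$. No curvature condition is needed (Theorem 1).

- The cost of the linear covariates is governed by the Euclidean norm of $\mathbf x$. The rate $\nu^{-\alpha}$ is attainable exactly when $\|\mathbf x\|=O(1)$, and the exponent $\alpha$ exactly when $\|\mathbf x\|^2=o(\log\nu)$. If $\max_j|x_j|\to0$, the exponent is explicit and vanishes at $\|\mathbf x\|^2\approx1.0697\log\nu$ (Theorem 2).

- If $\|\mathbf x\|=O(1)$ and the nonlinear effects are bounded away from zero, we recover $C$ and attain the oracle rate $n^{-\alpha}$ for $\log d=o(n)$. This allows $r=d$ and uses two moments of the errors (Theorem 3).

- For independent covariates with unknown densities bounded above and below, the analogous formula gives the minimax exponent when $d=n^{o(1)}$. For fixed $d$, the rate depends on $k$ and not on $r$ (Theorem 4).

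Several of our tools are borrowed. The duality between linear estimators and a modulus of continuity is due to Donoho and Liu (1991) and Donoho (1994). Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) evaluate such moduli by complex analysis. Pairwise comparison over a union of convex classes follows Cai and Low (2004) and Juditsky and Nemirovski (2020). A logarithmic price for unknown structure at a point appears in Lepski and Serdyukova (2014) and Serdyukova (2026). We also use the median of means (Nemirovsky and Yudin, 1983), truncated tensor products in the manner of Smolyak (1963), and a Shapley–Folkman argument (Starr, 1969). The new step is the evaluation of the modulus of model (2), uniformly in $d$, by the interpolation method of Calderón (1964).

Section 2 fixes the notation. Sections 3 and 4 construct the estimator, section 5 states the results, and section 6 treats non-uniform designs. The assumptions and all the proofs are in the appendix.

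## 2. Fundamentals of the multi-affine model

Throughout, the covariates are independent, with means $\mu_j$ and variances $v_j$. Under the uniform design, $\mu_j=0$ and $v_j=1/3$. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ involve positive constants that depend only on the quantities $\beta,k,L,\sigma,f_0,f_1$ of appendix A. They never depend on $n$, $d$ or $\mathbf x$.

For $B\subseteq\{1,\dots,d\}$, let $\mathcal A_B$ be the space of polynomials in $\mathbf u_B$ that are affine in each variable. It carries the supremum norm $\|F\|_\infty$ over the cube and the norm $\|F\|_2=(E|F(\mathbf X_B)|^2)^{1/2}$. Put

$$\Delta_B=\sum_{j\in B}(x_j-\mu_j)^2,\qquad V_B=\prod_{j\in B}\Big(1+\frac{(x_j-\mu_j)^2}{v_j}\Big),$$

so that $\log V_B\lesssim\Delta_B$. The modulus of continuity is

$$\omega_B(t)=\max\{|F(\mathbf x_B)|:\ F\in\mathcal A_B,\ \|F\|_\infty\le1,\ \|F\|_2\le t\}.$$

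We drop the subscript when $B=\{1,\dots,d\}$. Under the uniform design, $\Delta=\|\mathbf x\|^2$.

Real and complex coefficients give the same modulus, since one can rotate $F$ and take its real part. For the same reason, a real functional has the same norms over both fields. The function $\omega_B(t)$ is nondecreasing, $\omega_B(t)/t$ is nonincreasing, and $\min(t,1)\le\omega_B(t)\le\omega(t)\le1$. Multiplying polynomials gives

$$\omega_{B\cup B'}(tt')\ge\omega_B(t)\,\omega_{B'}(t')\qquad\text{for disjoint }B,B'. \tag{3}$$

We now recall Calderón's construction. Take a finite-dimensional complex space with two norms $\|\cdot\|_{[0]}$ and $\|\cdot\|_{[1]}$. For $0<\theta<1$, set

$$\|y\|_{[\theta]}=\inf_{\Phi(\theta)=y}\ \max\Big\{\sup_{\Re z=0}\|\Phi(z)\|_{[0]},\ \sup_{\Re z=1}\|\Phi(z)\|_{[1]}\Big\}.$$

The infimum is over bounded continuous curves $\Phi$ on the strip $0\le\Re z\le1$ that are holomorphic inside it. We use two standard facts (Bergh and Löfström, 1976, section 4.1 and Corollary 4.5.2).

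- **(I1)** This is a norm, and $\|y\|_{[\theta]}\le\|y\|_{[0]}^{1-\theta}\|y\|_{[1]}^{\theta}$.
- **(I2)** Its dual norm equals the norm obtained by interpolating the two dual norms.

On $\mathcal A_B$ we interpolate between $\|\cdot\|_\infty$ and $\|\cdot\|_2$, in this order. On functionals we interpolate between their duals. For one coordinate $j$, the functional $b_0+b_1u\mapsto y_0b_0+y_1b_1$ has the norms

$$\|(y_0,y_1)\|_{[0]}=\frac{|y_0+y_1|+|y_0-y_1|}{2},\qquad \|(y_0,y_1)\|_{[1]}^2=|y_0|^2+\frac{|y_1-\mu_jy_0|^2}{v_j}.$$

Evaluation at $x_j$ is the vector $(1,x_j)$. Define $N_j(\theta)=\|(1,x_j)\|_{[\theta]}$, written $N(\theta,x_j)$ in the uniform case, and let $N_B=\prod_{j\in B}N_j$. For $\nu\ge1$, the central quantity of the paper is

$$\Psi_B(\nu)=\inf_{0\le\theta\le\alpha}\nu^{-\theta}N_B(\theta)^2,\qquad \alpha=\frac{2\beta}{2\beta+k}. \tag{4}$$

Lemma 1 shows that $\nu^{-\alpha}\le\Psi(\nu)\le\min\{1,(V/\nu)^\alpha\}$. We also set

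$$\Gamma(\nu)=2+\min(\Delta,\log\nu),\qquad \Lambda(\nu)=e^{c\sqrt{\Gamma(\nu)\log\Gamma(\nu)}},\qquad \rho(\nu)=\Gamma(\nu)\Psi(\nu)^{1/2},$$

with $c$ large enough. Both $\Gamma$ and $\Lambda$ are $\nu^{o(1)}$ uniformly in $d$ and $\mathbf x$, and both are bounded when $\Delta$ is bounded. Changing $\nu$ by a bounded factor changes $\rho(\nu)$ by a bounded factor. So does changing one coordinate of $\mathbf x$.

## 3. The estimation method

For each set $D$ of at most $2k$ covariates, section 4 constructs a weight function $W_{D,\nu}$. The average of $W_{D,\nu}(\mathbf X_i)Y_i$ estimates $m(\mathbf x)$ well *whenever $D$ contains $C$*. A min–max rule then combines these estimates without identifying $C$.

For selection, let $\mathbf x^{j,u}$ be the point $\mathbf x$ with its $j$th coordinate replaced by $u$. The nonlinear and linear effects of covariate $j$ are

$$\eta_j=\max_{|u|\le1}\Big|m(\mathbf x^{j,u})-\tfrac{1+u}2m(\mathbf x^{j,1})-\tfrac{1-u}2m(\mathbf x^{j,-1})\Big|,\qquad \xi_j=|m(\mathbf x^{j,1})-m(\mathbf x^{j,-1})|. \tag{5}$$

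Note that $\eta_j=0$ for $j\notin C$.

> 1. Given an odd integer $q\le n$, form $q$ disjoint groups of $\lfloor n/q\rfloor$ observations.
> 2. For each $D$ with $|D|\le2k$, let $T_D$ be the median of the $q$ group averages of $W_{D,n/q}(\mathbf X_i)Y_i$.
> 3. *Estimation.* Let $\hat m_q(\mathbf x)=\min_{|C'|\le k}\max_{|C''|\le k}T_{C'\cup C''}$, clipped to $[-L,L]$.
> 4. *Selection.* Compute $\hat\eta_j$ and $\hat\xi_j$ by putting $\hat m_q$ in (5), with $u$ restricted to multiples of $1/n$. Given a threshold $\gamma_n$, set $\hat C=\{j:\hat\eta_j>\gamma_n/2\}$ and $\hat A=\{j\notin\hat C:\hat\xi_j>\gamma_n/2\}$.
> 5. *Refitting.* If $1\le|\hat C|\le k$, set $\tilde m(\mathbf x)=n^{-1}\sum_iW_{\hat C,n}(\mathbf X_i)Y_i$, with $|\hat C|$ in place of $k$ in the weights. Otherwise set $\tilde m=\hat m_q$.

Table 1: The algorithm

For estimation alone we use $q_0$, the smallest odd integer not below $k\log(2d)+3$. For selection we use $q_1$, the smallest odd integer not below $q_0+2\log(nd)$. If $q>n$, we set $\hat m_q=0$.

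## 4. The optimal weights

The covariates in $D$ are smoothed at dyadic scales $l=0,1,\dots$. Let $\mathbf p(u)=(1,u,\dots,u^b)^T$ with $b=\max(1,\lceil\beta\rceil-1)$, and define

$$\mathbf p_{j,l}(u)=\mathbf p\big(2^{l-1}(u-x_j)\big)\,\mathbb I\{|u-x_j|\le2^{1-l}\},$$

$$\mathbf S_{j,l}=2^lE\big[\mathbf p_{j,l}\mathbf p_{j,l}^T(X(j))\big],\qquad \kappa_{j,l}=2^l\,\mathbf e_1^T\mathbf S_{j,l}^{-1}\mathbf p_{j,l}.$$

After rescaling, $\mathbf S_{j,l}$ is an integral of $\mathbf p\mathbf p^T$ over a subinterval of $[-1,1]$ of length at least one, against a weight bounded above and below. Its eigenvalues therefore lie between two positive constants. Hence $|\kappa_{j,l}|\lesssim2^l$, $E|\kappa_{j,l}|\lesssim1$ and $E\kappa_{j,l}^2\lesssim2^l$. By construction, $E[\kappa_{j,l}P]=P(x_j)$ for every polynomial $P$ of degree at most $b$.

A product of $2k$ such kernels would have too large a variance. We keep only the terms that localize at most $k$ coordinates:

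$$K_{D,l}=\sum_{U\subseteq D,\ |U|\le k}\ \prod_{j\in U}(\kappa_{j,l}-\kappa_{j,0})\prod_{j\in D\setminus U}\kappa_{j,0},\qquad K_{D,-1}=0. \tag{6}$$

Then $\|K_{D,l}\|_2\lesssim2^{lk/2}$.

The covariates outside $D$ are not localized. The dual of a maximum of two norms is the infimal convolution of their duals, so

$$\omega_B(t)=\min_{w\in\mathcal A_B\text{ real}}\Big\{\sup_{\|F\|_\infty\le1}|F(\mathbf x_B)-E[wF]|+t\|w\|_2\Big\}. \tag{7}$$

Let $w_{B,t}$ be the minimizer of least norm. Put $t_l=2^{l(\beta+k/2)}\nu^{-1/2}$, and let $\ell$ be the largest $l$ with $t_l\le1$. The final weight is

$$W_{D,\nu}(\mathbf u)=\sum_{l=0}^{\ell}(K_{D,l}-K_{D,l-1})(\mathbf u_D)\;w_{D^c,t_l}(\mathbf u_{D^c}). \tag{8}$$

Each scale thus has its own bias–variance balance in the linear covariates. Fine scales carry little signal, so they tolerate more biased weights.

## 5. Theoretical results

Let $R(\mathbf x)=\inf_{\hat m}\sup E[\hat m-m(\mathbf x)]^2$, where the supremum is over the error laws and functions allowed by (A1) and (A2). Let $R_C(\mathbf x)$ be the same quantity when a set $C$ of size $k$ is given. All the lower bounds already hold for $N(0,\sigma^2)$ errors.

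**Theorem 1** (minimax risk). *Assume (A1)–(A3), and let $\nu=n/\log(2d)\ge1$. For every $\mathbf x\in[-1,1]^d$,*

$$\frac{\Psi(\nu)}{\Lambda(\nu)}\ \lesssim\ R(\mathbf x)\ \lesssim\ \Gamma(\nu)^2\,\Psi(\nu).$$

*The estimator $\hat m_{q_0}$ attains the upper bound. If $V\le\nu^{1-\alpha}$, then $\Lambda(\nu)$ can be replaced by $\Gamma(\nu)^3$. The same bounds hold for $R_C(\mathbf x)$ with $\nu=n$.*

To make the formula explicit, set

$$a(\theta)=\frac{3\sinh(\lambda\theta)}{\sinh(\lambda(2-\theta))},\qquad \lambda=\log(1+\sqrt2).$$

**Theorem 2** (the price of the linear covariates). *Assume (A1)–(A3). Let $d$ and $\mathbf x$ vary with $n$ so that $\nu=n/\log(2d)\to\infty$.*

*(i) $R(\mathbf x)\asymp\nu^{-\alpha}$ if and only if $\|\mathbf x\|=O(1)$.*

*(ii) $R(\mathbf x)=\nu^{-\alpha+o(1)}$ if and only if $\|\mathbf x\|^2=o(\log\nu)$.*

*(iii) If $\max_j|x_j|\to0$ and $\|\mathbf x\|^2/\log\nu\to\tau<\infty$, then*

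$$R(\mathbf x)=\nu^{-\mathcal E(\tau)+o(1)},\qquad \mathcal E(\tau)=\max_{0\le\theta\le\alpha}\{\theta-\tau a(\theta)\}.$$

**Remark 1:** (*three phases*) The derivative $a'(\theta)=6\sqrt2\lambda/\sinh^2(\lambda(2-\theta))$ is increasing. Put

$$\tau_1=\frac1{a'(\alpha)},\qquad \tau_2=\frac1{a'(0)}=\frac{2\sqrt2}{3\log(1+\sqrt2)}\approx1.0697.$$

For $\tau\le\tau_1$, the exponent is $\alpha-\tau a(\alpha)$. For $\tau_1<\tau<\tau_2$, it is positive and no longer depends on $\beta$ or $k$. For $\tau\ge\tau_2$, no polynomial rate is possible. As an example, $\beta=k=2$ gives $\tau_1\approx0.287$ and $\mathcal E(\tau)\approx2/3-1.274\,\tau$ in the first phase. The simpler bound $(V/\nu)^\alpha$ gives only $2/3-2\tau$.

**Remark 2:** (*diverging number of covariates*) At the centre of the cube, $d$ enters only through $\log d$. At a point such as $(1/2,\dots,1/2)\in[-1,1]^d$, the exponent $\alpha$ survives if and only if $d=o(\log n)$.

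When the nonlinear effects are detectable, the factor $\log(2d)$ disappears.

**Theorem 3** (Oracle property: selection and rate of convergence). *Assume (A1)–(A3), $\log d=o(n)$, and $m\in\mathcal M_C$ with $1\le|C|\le k$. Suppose that $\min_{j\in C}\eta_j\ge\gamma_n$ and $\gamma_n/\rho(n/\log(nd))\to\infty$. Run the algorithm with $q=q_1$. Then, with probability tending to one,*

$$\hat C=C,\qquad \{j\notin C:\xi_j\ge\gamma_n\}\subseteq\hat A\subseteq\{j\notin C:\xi_j>0\}.$$

*Moreover $[\tilde m(\mathbf x)-m(\mathbf x)]^2=O_p(\Gamma(n)^2\Psi(n))$, where $\Psi$ is computed with $|C|$ in place of $k$. In particular, if $\|\mathbf x\|=O(1)$, a constant $\gamma_n>0$ meets the rate condition and*

$$[\tilde m(\mathbf x)-m(\mathbf x)]^2=O_p\big(n^{-2\beta/(2\beta+|C|)}\big).$$

**Remark 3:** (*comparison with GP*) After rescaling the cube, the functions of GP satisfy (A2) with $\beta=4$. If $|m_{jj}(\mathbf x)|$ is bounded away from zero, a second difference along coordinate $j$ shows that $\eta_j$ is too. For $d=O(\log n/\log\log n)$, Theorem 3 then gives the rate $n^{-8/(8+k)+o(1)}$ at every point, which is $o(n^{-4/(4+k)})$. This particular gain comes from higher-order kernels. The substance of Theorems 1–3 is the unrestricted dimension and the matching lower bound.

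**Remark 4:** (*limitations*) The method uses $\beta$, $L$ and the bound $k$. Problem (7) is convex but has $2^{|B|}$ unknowns, and we make no claim of computational efficiency. When $\Delta$ is unbounded, the two bounds of Theorem 1 differ by the subpolynomial factors shown.

## 6. Extension to non-uniform designs

GP transform each covariate by its distribution function. This produces a uniform design when the covariates are independent, but it turns linear covariates into nonlinear ones. No transformation is needed here. The weights (8) depend on the design only through the matrices $\mathbf S_{j,l}$ and

$$\mathbf G_j=E\big[(1,X(j))^T(1,X(j))\big],$$

because $\bigotimes_{j\in B}\mathbf G_j$ is the Gram matrix of the monomials of $\mathcal A_B$.

Under (A4), all these matrices have their spectra in a known interval $[s_0,s_1]\subset(0,\infty)$. Estimate them by sample averages over $\lfloor n/2\rfloor$ observations. Project each estimate, in Frobenius norm, onto the convex set of symmetric matrices with spectrum in $[s_0,s_1]$. Use the results in (6)–(8), and run steps 1–3 with $q=q_0$ on another $\lfloor n/2\rfloor$ observations. Call this estimator $\check m$.

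**Theorem 4** (rate of convergence). *Assume (A1), (A2) and (A4), and let $\nu=n/\log(2d)\ge1$. Then*

$$E[\check m(\mathbf x)-m(\mathbf x)]^2\lesssim\rho(\nu)^2+d^2\min\{V/n,\ \rho(\nu)^2\}.$$

*Even when the densities and $C$ are known, $R_C(\mathbf x)\gtrsim\Psi(n)/\Lambda(n)$. Hence, for $d=n^{o(1)}$, the minimax risk is $n^{o(1)}\Psi(n)$, and $\check m$ attains it up to a factor $n^{o(1)}$.*

**Remark 5:** For fixed $d$ the risk is $O(n^{-2\beta/(2\beta+k)})$. This replaces $r$ by $k$ in Theorem 4 of GP. If $\Delta=O(1)$, the risk remains $O(\nu^{-\alpha})$ up to $d=n^{(1-\alpha)/2}$. Dependent covariates are not covered.

## A. Assumptions and proofs

Fix $\beta,L,\sigma>0$ and an integer $k\ge1$, and let $d\ge k$. The class $\mathcal M_C$ consists of the functions of the form (2) such that, for each fixed $\mathbf u_{C^c}$:

- the partial derivatives in $\mathbf u_C$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$;
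- those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**(A1)** The pairs $(\mathbf X_i,Y_i)$ are i.i.d., with $E(\varepsilon_i|\mathbf X_i)=0$ and $E(\varepsilon_i^2|\mathbf X_i)\le\sigma^2$.

**(A2)** $m\in\mathcal M_C$ for some $C$ with $|C|\le k$.

**(A3)** $\mathbf X_i$ is uniform on $[-1,1]^d$.

**(A4)** The covariates are independent, and their densities on $[-1,1]$ lie between known constants $f_0>0$ and $f_1<\infty$.

Assumption (A3) is a special case of (A4), and (A4) gives $v_j\ge2f_0/3$. The lemmas used below are proved in appendix B.

**Proof of Theorem 1.** *Upper bounds.* If $q_0>n$, then $\nu\lesssim1$ and $\Psi(\nu)\gtrsim1$, so the zero estimator suffices. Otherwise $n/q_0\asymp\nu$. By Lemma 5, every group average with $D\supseteq C$ has mean squared error $\lesssim\rho(\nu)^2$. Lemma 6 then gives the bound for $\hat m_{q_0}$. For $R_C$, apply Lemma 5 with $D=C$ and $\nu=n$ to the full-sample average.

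*Lower bound: the alternatives.* Write $\Gamma=\Gamma(\nu)$ and $p=\max\{1,\lfloor d/(k\Gamma)\rfloor\}$. Let $J$ consist of the $kp$ coordinates with the smallest $|x_j|$. Split $J$ into sets $C_1,\dots,C_p$ of size $k$, and let $B=J^c$. Since $2p\ge d/(k\Gamma)$,

$$\log(2d)\lesssim\log(2p)\log\Gamma,\qquad \Delta_J\le\max\{k,\Delta/\Gamma\}. \tag{9}$$

Fix $t\in[\nu^{-1/2},1]$, and define $h\le1/2$ by $(2h)^{2\beta+k}t^2=1/\nu$. Take a real $F\in\mathcal A_B$ with $\|F\|_\infty\le1$, $\|F\|_2\le t$ and $F(\mathbf x_B)=\omega_B(t)$. Let $\varphi$ be smooth and supported in $(-1,1)$, with $|\varphi|\le1=\varphi(0)$. For $s=1,\dots,p$, put

$$\psi(u)=\sum_{i\in\mathbb Z}(-1)^i\varphi\Big(\frac{u-i}h\Big),\qquad g_s(\mathbf u)=\prod_{j\in C_s}\psi(u_j-x_j),\qquad m_s^\pm=\pm\epsilon h^\beta g_sF.$$

The derivatives of $g_s$ of order $i$ are $O(h^{-i})$. Hence $m_s^\pm\in\mathcal M_{C_s}$ when $\epsilon$ is below a small constant, which we take to be at most $\sigma/2$. Also

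$$m_s^\pm(\mathbf x)=\pm\epsilon h^\beta\omega_B(t),\qquad E[m_s^\pm(\mathbf X)^2]\le\epsilon^2h^{2\beta}(2h)^kt^2\le\epsilon^2/\nu. \tag{10}$$

We have $\psi(u+1)=-\psi(u)$, and $X(j)-x_j$ is uniform over a full period of $\psi$. Therefore the law of $g_s(\mathbf X)$ is symmetric and does not depend on $s$. Let $Z$ be an independent variable with this law.

*Lower bound: indistinguishability.* Let $Q$ be the law of $(\mathbf X,Y)$ when $Y=m'+\varepsilon$, where $m'=\epsilon h^\beta ZF(\mathbf X_B)$ and $\varepsilon\sim N(0,\sigma^2)$. Fix either sign, and let $\mathcal L_s$ be the density, with respect to $Q$, of one observation under $m_s^\pm$.

Under $Q$, the vector $\mathbf X_J$ is independent of $(\mathbf X_B,Y)$. Given $(\mathbf X_B,Y)$, the ratios $\mathcal L_s$ are therefore independent. Each has conditional mean one, because $\pm g_s(\mathbf X)$ has the law of $Z$. Thus $E_Q[\mathcal L_s\mathcal L_{s'}]=1$ for $s\ne s'$.

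Jensen's inequality, applied to the mixture in the denominator of $\mathcal L_s$, gives

$$E_Q\mathcal L_s^2\le E\exp\{(m_s^\pm(\mathbf X)-m')^2/\sigma^2\}\le1+\frac{4\epsilon^2}{\sigma^2\nu}.$$

The last step uses $e^y\le1+2y$ on $[0,1]$, the identity $E(m_s^\pm-m')^2=2E(m_s^\pm)^2$, and (10).

By (9), we can choose $\epsilon^2\asymp1/\log\Gamma$ so small that $(E_Q\mathcal L_s^2)^n\le(2p)^{1/8}\le1+p/4$. Let $\bar P^\pm$ be the average over $s$ of the laws of the sample under $m_s^\pm$. Then

$$\chi^2(\bar P^\pm,Q^{\otimes n})=\frac1{p^2}\sum_s\big\{(E_Q\mathcal L_s^2)^n-1\big\}\le\frac14.$$

So each of $\bar P^\pm$ is within $1/4$ of $Q^{\otimes n}$ in total variation, and they are within $1/2$ of each other. By (10), every estimator errs by at least $\epsilon h^\beta\omega_B(t)$ with probability at least $1/4$ under some alternative. Since $h^\beta\asymp(\nu t^2)^{-\alpha/2}$, optimizing over $t$ yields

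$$R(\mathbf x)\gtrsim\frac{\Omega_B(\nu)^2}{\log\Gamma},\qquad \Omega_B(\nu):=\sup_{\nu^{-1/2}\le t\le1}(\nu t^2)^{-\alpha/2}\omega_B(t). \tag{11}$$

*Lower bound: conclusion.* If $\Delta\ge16\log(e\nu)+2k$, then (9) gives $\Delta_B\ge8\log(e\nu)$. Lemma 3(a) then gives $\Omega_B^2\ge1/4\ge\Psi/4$. Otherwise $\Delta\lesssim\Gamma$, so $\Delta_J\lesssim1$ and $\Psi_B\ge\Psi/V_J\gtrsim\Psi$ by Lemma 1. Parts (b) and (c) of Lemma 3 now give both lower bounds.

*Lower bound for known $C$.* This step needs only (A4). Take $p=1$, $C_1=C$, $B=C^c$ and $\nu=n$. The second bound in (10) holds up to the factor $(2f_1)^k$. The Kullback–Leibler divergence between the samples under $m_1^+$ and $m_1^-$ is $2nE(m_1^+)^2/\sigma^2$, which is at most $1/2$ for a small constant $\epsilon$. Pinsker's inequality gives $R_C\gtrsim\Omega_B(n)^2$. Since $\Psi_B\ge\Psi/V_C\gtrsim\Psi$, Lemma 3 completes the proof. □

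**Proof of Theorem 2.** Lemma 4 and (4) give

$$e^{\alpha(\Gamma(\nu)-2)/8}\le\nu^{\alpha}\Psi(\nu)\le e^{3\alpha\Delta}.$$

By Theorem 1,

$$\frac{\alpha\Gamma(\nu)}8-c\sqrt{\Gamma(\nu)\log\Gamma(\nu)}\ \le\ \log\big(\nu^\alpha R(\mathbf x)\big)\ \le\ c(1+\Delta).$$

Since $\nu\to\infty$, the quantity $\Gamma(\nu)$ is bounded exactly when $\Delta$ is, and it is $o(\log\nu)$ exactly when $\Delta$ is. This proves (i) and (ii).

For (iii), Lemma 4 gives $\sum_j\log N(\theta,x_j)^2=a(\theta)\Delta+O(\Delta\max_jx_j^2)$, uniformly in $\theta$. Substitute this in (4) and apply Theorem 1. □

**Proof of Theorem 3.** Write $\rho'=\rho(n/\log(nd))$. For large $n$ we have $q_1\le n$ and $q_1\asymp\log(nd)$. Step 4 uses at most $3nd$ points, each differing from $\mathbf x$ in at most one coordinate. At each of them, Lemmas 5 and 6, with $y=2e^2$, bound the error by $c\rho'$ outside an event of probability $e^{-q_1}\le(nd)^{-2}$. So all these bounds hold together with probability tending to one.

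Restricting $u$ to the grid changes $\eta_j$ by $O(n^{-\min(\beta,1)})$. This is $O(\rho')$, because $\rho'\ge n^{-\alpha/2}$ and $\alpha/2\le\min(\beta,1)$. Hence, with probability tending to one,

$$\max_j\big(|\hat\eta_j-\eta_j|+|\hat\xi_j-\xi_j|\big)\lesssim\rho'=o(\gamma_n).$$

This proves the selection statements. On the event $\{\hat C=C\}$, the estimator $\tilde m$ equals the full-sample average of $W_{C,n}(\mathbf X_i)Y_i$. Lemma 5, with $|C|$ in place of $k$, bounds the mean squared error of that average. □

**Proof of Theorem 4.** The lower bound is the last step of the proof of Theorem 1. For the upper bound we may assume $\lfloor n/2\rfloor\ge q_0$, since otherwise $\rho(\nu)\gtrsim1$. The levels $t_l$ are built with $\nu_1=\lfloor n/2\rfloor/q_0\asymp\nu$. Hats denote estimated quantities. Put

$$\delta=\sum_j\|\hat{\mathbf G}_j-\mathbf G_j\|,\qquad \delta_l=\max_j\|\hat{\mathbf S}_{j,l}-\mathbf S_{j,l}\|,\qquad\delta_{-1}=0,$$

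in Frobenius norm. The projection does not increase these errors, so $E\delta^2\lesssim d^2/n$.

The summands that estimate $\mathbf S_{j,l}$ have entries bounded by $2^l$, with variance $\lesssim2^l$. Also $2^l\le\nu_1$ for $l\le\ell$. Bernstein's inequality and a union bound over $j$ give $E\delta_l^2\lesssim2^l/\nu$.

Condition on the first subsample, and suppose that $\delta\le1$. The eigenvalues of $\mathbf G_j^{-1/2}\hat{\mathbf G}_j\mathbf G_j^{-1/2}$, and their reciprocals, are at most $1+c\|\hat{\mathbf G}_j-\mathbf G_j\|$. The eigenvalues of any tensor product of these matrices therefore lie in $[e^{-c\delta},e^{c\delta}]$. So the estimated and true $L_2$ norms are equivalent, and the two inner products of $w$ and $F$ differ by at most $c\delta\|w\|_2\|F\|_2$.

The estimated modulus is thus $\lesssim\omega(t)$. By (7), the weight $\hat w_l=\hat w_{D^c,t_l}$ satisfies

$$\|\hat w_l\|_2\lesssim\frac{\omega(t_l)}{t_l},\qquad \sup_{\|F\|_\infty\le1}|F(\mathbf x_{D^c})-E[\hat w_lF]|\lesssim\omega(t_l)+\delta\,\frac{\omega(t_l)}{t_l}.$$

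On the window $|u-x_j|\le2^{1-l}$ we have $|\hat\kappa_{j,l}|\lesssim2^l$ and $|\hat\kappa_{j,l}-\kappa_{j,l}|\lesssim2^l\delta_l$. Hence $\|\hat K_{D,l}\|_2\lesssim2^{lk/2}$ and $E|\hat K_{D,l}-K_{D,l}|\lesssim\delta_l+\delta_0$.

Now repeat the proof of Lemma 5 with $\hat w_l$, and then replace $K$ by $\hat K$. For all $D\supseteq C$, each group average has conditional root mean squared error at most a constant times

$$\rho(\nu)+\delta\sum_{l\le\ell}2^{-l\beta}\frac{\omega(t_l)}{t_l}+\sum_{l\le\ell}(\delta_l+\delta_{l-1}+\delta_0)\frac{\omega(t_l)}{t_l}.$$

The first sum is $\lesssim\min\{\sqrt V,\sqrt\nu\,\rho(\nu)\}$, by Lemma 1, the bound $t_l\ge\nu_1^{-1/2}$, and (15) below. Since $k\ge1$, we have $(2^l/\nu)^{1/2}/t_l\lesssim2^{-l\beta}$. By Minkowski's inequality and (15), the second sum has root mean square $\lesssim\rho(\nu)$.

Applying Lemma 6 conditionally and integrating gives the stated bound on $\{\delta\le1\}$. The event $\{\delta>1\}$ contributes at most $4L^2E\delta^2\lesssim d^2/n$. This is absorbed, because $V\ge1$ and $\rho(\nu)^2\gtrsim1/n$. □

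## B. Lemmas

Assumption (A4) is in force throughout. Let $\mathrm{ev}_B$ denote the functional $F\mapsto F(\mathbf x_B)$ on $\mathcal A_B$.

**Lemma 1** (tensorization). *For $0\le\theta\le1$ and $t>0$,*

$$\|\mathrm{ev}_B\|_{[\theta]}=N_B(\theta),\qquad 1\le N_B(\theta)\le V_B^{\theta/2},\qquad \omega_B(t)\le t^\theta N_B(\theta).$$

**Proof.** A multi-affine polynomial attains its maximum modulus at a vertex of the cube. So $(\mathcal A_B,\|\cdot\|_\infty)$ is $\ell_\infty(\{-1,1\}^B)$, and its dual is $\ell_1$. By independence, $(\mathcal A_B,\|\cdot\|_2)$ is a tensor product of Hilbert spaces. All four norms are therefore multiplicative on elementary tensors, which settles the first claim for $\theta=0,1$.

Let $0<\theta<1$. The tensor product of nearly optimal curves for the vectors $(1,x_j)$ shows that $\|\mathrm{ev}_B\|_{[\theta]}\le N_B(\theta)$.

Conversely, (I2) provides affine functions $F_j$ with $\|F_j\|_{[\theta]}=1$ and $F_j(x_j)=N_j(\theta)$. The tensor product of their nearly optimal curves shows that $F=\prod_jF_j$ has $\|F\|_{[\theta]}\le1$. By (I2) again, $\|\mathrm{ev}_B\|_{[\theta]}\ge F(\mathbf x_B)=N_B(\theta)$.

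Since $N_B(0)=1$ and $N_B(1)=\sqrt{V_B}$, (I1) gives $N_B(\theta)\le V_B^{\theta/2}$. Finally, (I1) and (I2) give $|F(\mathbf x_B)|\le N_B(\theta)\|F\|_\infty^{1-\theta}\|F\|_2^\theta$ for every $F$. This bounds $\omega_B$, and the choice $F=1$ gives $N_B(\theta)\ge1$. □

**Lemma 2** (reverse inequality). *Let $I$ be an integer with $I\ge\log V_B/(2(1-\alpha))$. For $0\le\theta\le\alpha$,*

$$N_B(\theta)\le(4I+2)\max_{i=0,\dots,I}e^{\theta i}\omega_B(e^{-i}).$$

**Proof.** Write $\omega_i=\omega_B(e^{-i})$, so that $\omega_0=1$. Let $\pi_0=0$, and for $i\ge1$ let $\pi_i$ be the functional $F\mapsto E[w_{B,e^{-i}}F]$. By (7),

$$\|\mathrm{ev}_B-\pi_i\|_{[0]}\le\omega_i,\qquad\|\pi_i\|_{[1]}\le e^i\omega_i.$$

Since $\omega_{i-1}\le e\,\omega_i$, we have $\|\pi_i-\pi_{i-1}\|_{[0]}\le4\omega_i$ and $\|\pi_i-\pi_{i-1}\|_{[1]}\le2e^i\omega_i$. So (I1) gives $\|\pi_i-\pi_{i-1}\|_{[\theta]}\le4e^{\theta i}\omega_i$.

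Lemma 1 gives $\omega_I\le e^{-I}\sqrt{V_B}$. The two endpoint norms of $\mathrm{ev}_B-\pi_I$ are thus at most $e^{-I}\sqrt{V_B}$ and $2\sqrt{V_B}$. Its $[\theta]$-norm is at most $2e^{-I(1-\theta)}\sqrt{V_B}\le2\omega_0$.

Now apply the triangle inequality to $\mathrm{ev}_B=\sum_{i=1}^I(\pi_i-\pi_{i-1})+(\mathrm{ev}_B-\pi_I)$, and use Lemma 1. □

**Lemma 3.** *Let $\nu\ge1$, and define $\Omega_B=\Omega_B(\nu)$ by (11).*

*(a) $\omega_B(e^{-\Delta_B/16})\ge1-e^{-\Delta_B/8}$. Hence $\Omega_B\ge1/2$ if $\Delta_B\ge8\log(e\nu)$.*

*(b) $\Omega_B^2\gtrsim\Psi_B(\nu)/\Lambda(\nu)$.*

*(c) If $V\le\nu^{1-\alpha}$, then $\Omega_B^2\gtrsim\Psi_B(\nu)/\Gamma(\nu)^2$.*

**Proof.** Put $s_\nu=\frac12\log\nu$. The definition of $\Omega_B$ and the monotonicity of $\omega_B$ give

$$\log\Omega_B\ge\log\omega_B(e^{-s})-\alpha(s_\nu-s)_+\qquad\text{for all }s\ge0. \tag{12}$$

(a) Under $P_{\mathbf u}$, let the $Z_j$ be independent signs with means $u_j$. The function

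$$F(\mathbf u)=P_{\mathbf u}\Big(\sum_{j\in B}(x_j-\mu_j)(Z_j-\mu_j)\ge\Delta_B/2\Big)$$

is multi-affine with values in $[0,1]$. Hoeffding's inequality gives $F(\mathbf x_B)\ge1-e^{-\Delta_B/8}$ and $\|F\|_2^2\le EF=F(\boldsymbol\mu_B)\le e^{-\Delta_B/8}$. This is the first claim, and (12) gives the second.

(b) By (a) we may assume $\Delta_B<8\log(e\nu)$, so that $\Delta_B\lesssim\Gamma=\Gamma(\nu)$. Put $H=\sqrt{\Gamma\log\Gamma}$. Each coordinate contributes at most $4$ to $\Delta_B$. We can therefore split $B$ greedily into $p\le1+\Delta_B/H$ blocks $B_1,\dots,B_p$, each with $\Delta_{B_b}\le H+4$.

Lemma 2 applies to every block with a common $I\asymp H$, and $p\log(4I+2)+I\lesssim H$. For $\mathbf i\in\{0,\dots,I\}^p$ write $|\mathbf i|=\sum_bi_b$, and consider

$$g(\theta)=\max_{\mathbf i}\Big\{\sum_{b=1}^p\log\omega_{B_b}(e^{-i_b})+\theta(|\mathbf i|-s_\nu)\Big\}.$$

This function is convex and piecewise linear. Let $\theta^*$ minimize it on $[0,\alpha]$. By Lemma 2,

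$$\tfrac12\log\Psi_B(\nu)\le g(\theta^*)+p\log(4I+2). \tag{13}$$

We claim that some maximizer $\mathbf i$ at $\theta^*$ satisfies

$$-\alpha(s_\nu-|\mathbf i|)_+\ge\theta^*(|\mathbf i|-s_\nu)-I. \tag{14}$$

The right and left derivatives of $g$ at $\theta^*$ are the largest and smallest values of $|\mathbf i|-s_\nu$ over the maximizers. There are three cases.

- If $\theta^*=0$, some maximizer has $|\mathbf i|\ge s_\nu$, and (14) holds for it.
- If $\theta^*=\alpha$, some maximizer has $|\mathbf i|\le s_\nu$, and (14) holds for it.
- If $0<\theta^*<\alpha$, there are maximizers of both kinds. The maximizers form a product set, because the objective is a sum over the blocks. Pass from one kind to the other by changing one $i_b$ at a time. Along the way we meet a maximizer with $\big||\mathbf i|-s_\nu\big|\le I$, and (14) holds for it.

Use (12) with $s=|\mathbf i|$, followed by (3) and (14). This gives $\log\Omega_B\ge g(\theta^*)-I$, and (13) completes the proof.

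(c) Take $I=\lceil\log V_B/(2(1-\alpha))\rceil$. Then $I\le s_\nu+1$ and $I\lesssim\Gamma(\nu)$. For $i\le I$, (12) gives $\Omega_B\ge e^{-1}\nu^{-\alpha/2}e^{\alpha i}\omega_B(e^{-i})$. Apply Lemma 2 with $\theta=\alpha$. □

**Lemma 4** (one coordinate). *Under (A3), uniformly in $\theta\in[0,1]$ and $x\in[-1,1]$,*

$$\theta x^2/8\le\log N(\theta,x)^2\le3\theta x^2,\qquad \log N(\theta,x)^2=a(\theta)x^2+O(x^4).$$

**Proof.** The upper bound is in Lemma 1. For the lower bound, let $x\neq0$, and apply Lemmas 1 and 3(a) to $p$ coordinates all equal to $x$. This gives

$$1-e^{-px^2/8}\le e^{-\theta px^2/16}N(\theta,x)^p.$$

Take $p$th roots and let $p\to\infty$.

The expansion is immediate for $\theta=0,1$. For $0<\theta<1$, define

$$\zeta_1(z)=x\,\frac{\sinh(\lambda(2-z))}{\sinh(\lambda(2-\theta))},\qquad \zeta_2(z)=3x\,\frac{\sinh(\lambda z)}{\sinh(\lambda(2-\theta))}.$$

Both functions are $O(|x|)$ on the strip, with $\zeta_1(\theta)=x$ and $\zeta_2(\theta)=a(\theta)x$.

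On the line $\Re z=0$, the identity $\cosh2\lambda=3$ gives $\zeta_2=-i\,\Im\zeta_1$. Hence $\Re(\zeta_1\zeta_2)=(\Im\zeta_1)^2=|\zeta_2|^2$, and

$$\|(1,\zeta_1)\|_{[0]}^2=\tfrac12\big(1+|\zeta_1|^2+|1-\zeta_1^2|\big)=1+\Re(\zeta_1\zeta_2)+O(x^4),\qquad \|1+\zeta_2u\|_\infty^2=1+\Re(\zeta_1\zeta_2).$$

On the line $\Re z=1$ we have $\zeta_2=3\overline{\zeta_1}$. Hence

$$\|(1,\zeta_1)\|_{[1]}^2=\|1+\zeta_2u\|_2^2=1+3|\zeta_1|^2=1+\Re(\zeta_1\zeta_2).$$

So the curve of functionals $e^{-\zeta_1\zeta_2/2}(1,\zeta_1)$ and the curve of polynomials $e^{-\zeta_1\zeta_2/2}(1+\zeta_2u)$ both have boundary norms at most $e^{cx^4}$. At $z=\theta$, the first curve gives $N(\theta,x)\le e^{a(\theta)x^2/2+cx^4}$. By (I2), the second gives

$$N(\theta,x)\ge e^{-cx^4-a(\theta)x^2/2}\big(1+a(\theta)x^2\big)=e^{a(\theta)x^2/2+O(x^4)}.\qquad\square$$

**Lemma 5** (bias and variance). *Assume (A1). Let $\nu\ge1$ and $m\in\mathcal M_C$, where $C\subseteq D$, $|C|\le k$ and $|D|\le2k$. Then*

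$$|E[W_{D,\nu}(\mathbf X)Y]-m(\mathbf x)|\lesssim\rho(\nu),\qquad E[W_{D,\nu}(\mathbf X)^2Y^2]\lesssim\nu\rho(\nu)^2.$$

**Proof.** We first show that

$$\Sigma:=\sum_{l\le\ell}2^{-l\beta}\omega(t_l)\lesssim\rho(\nu). \tag{15}$$

Note that $2^{-l\beta}=(\sqrt\nu\,t_l)^{-\alpha}$ and $\sqrt\nu\,t_l\ge1$. For every $\theta\le\alpha$, Lemma 1 bounds the $l$th term by

$$(\sqrt\nu\,t_l)^{-\theta}\,t_l^\theta\prod_jN_j(\theta)=\nu^{-\theta/2}\prod_jN_j(\theta).$$

So each term is at most $\Psi(\nu)^{1/2}$. Each term is also at most $\nu^{-\alpha/2}t_l^{1-\alpha}\sqrt V$. The terms with $t_l^{1-\alpha}\sqrt V\le1$ therefore sum geometrically to $O(\nu^{-\alpha/2})=O(\Psi(\nu)^{1/2})$. The number of remaining terms is $\lesssim1+\min(\log V,\log\nu)\lesssim\Gamma(\nu)$. This proves (15).

Let $F_l(\mathbf u_{D^c})=E[K_{D,l}(\mathbf X_D)\,m(\mathbf X_D,\mathbf u_{D^c})]$, an element of $\mathcal A_{D^c}$. Integration against $\kappa_{j,l}-\kappa_{j,0}$ annihilates functions that are affine in $u_j$. So only the sets $U\subseteq C$ contribute in (6), and all of them are present. Summing over them gives, for $l\ge0$,

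$$F_l(\mathbf u_{D^c})=E\Big[\prod_{j\in C}\kappa_{j,l}(X(j))\;m(\mathbf X_C,\mathbf x_{D\setminus C},\mathbf u_{D^c})\Big].$$

Taylor's formula at $\mathbf x_C$ and the reproducing property of the kernels yield $\|F_l-m(\mathbf x_D,\cdot)\|_\infty\lesssim2^{-l\beta}$. Hence $\|F_l-F_{l-1}\|_\infty\lesssim2^{-l\beta}$ for all $l\ge0$.

By independence, $E[W_{D,\nu}Y]=\sum_{l\le\ell}E[w_{D^c,t_l}(F_l-F_{l-1})]$. By (7), this differs from $F_\ell(\mathbf x_{D^c})$ by $O(\Sigma)$. In turn, $|F_\ell(\mathbf x_{D^c})-m(\mathbf x)|\lesssim2^{-\ell\beta}\lesssim\Sigma$, because $\omega(t_\ell)\ge t_\ell\gtrsim1$. This bounds the bias.

Finally, $E[W_{D,\nu}^2Y^2]\le(L^2+\sigma^2)\|W_{D,\nu}\|_2^2$, and (7) gives

$$\|W_{D,\nu}\|_2\lesssim\sum_{l\le\ell}2^{lk/2}\frac{\omega(t_l)}{t_l}=\sqrt\nu\,\Sigma.\qquad\square$$

**Lemma 6** (the min–max rule). *Let $q\ge q_0$ be odd, and let $m\in\mathcal M_C$ with $|C|\le k$. Suppose that, for every $D\supseteq C$ with $|D|\le2k$, the group averages are independent and have mean squared error at most $\varrho^2$. Then, for $y\ge1$,*

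$$P\big(|\hat m_q(\mathbf x)-m(\mathbf x)|>y\varrho\big)\le(2e/y)^q,\qquad\text{and}\qquad E[\hat m_q(\mathbf x)-m(\mathbf x)]^2\lesssim\varrho^2.$$

**Proof.** Taking $C'=C$ bounds the min–max from above by $\max_{C''}T_{C\cup C''}$. Taking $C''=C$ bounds it from below by $\min_{C'}T_{C'\cup C}$. Clipping can only reduce the error. So the error is at most $\max_{|C'|\le k}|T_{C\cup C'}-m(\mathbf x)|$, a maximum over at most $(2d)^k\le e^q$ sets.

A median errs by more than $y\varrho$ only if more than half of the groups do. By Markov's inequality and independence, this has probability at most $2^qy^{-q}$. A union bound gives the tail estimate. Integrating it gives the second claim, since $q\ge3$. □

## References

Bergh, J. and Löfström, J. (1976) *Interpolation Spaces: An Introduction*, Springer, Berlin.

Bertin, K. and Lecué, G. (2008) Selection of variables and dimension reduction in high-dimensional non-parametric regression, *Electronic Journal of Statistics*, 2, 1224–1241.

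Cai, T.T. and Low, M.G. (2004) Minimax estimation of linear functionals over nonconvex parameter spaces, *The Annals of Statistics*, 32, 552–576.

Calderón, A.P. (1964) Intermediate spaces and interpolation, the complex method, *Studia Mathematica*, 24, 113–190.

Comminges, L. and Dalalyan, A.S. (2012) Tight conditions for consistency of variable selection in the context of high dimensionality, *The Annals of Statistics*, 40, 2667–2696.

Donoho, D.L. (1994) Statistical estimation and optimal recovery, *The Annals of Statistics*, 22, 238–270.

Donoho, D.L. and Liu, R.C. (1991) Geometrizing rates of convergence, III, *The Annals of Statistics*, 19, 668–701.

Eskenazis, A. and Ivanisvili, P. (2022) Learning low-degree functions from a logarithmic number of random queries, *Proceedings of STOC 2022*; arXiv:2109.10162.

Giordano, F., Lahiri, S.N. and Parrella, M.L. (2020) GRID: a variable selection and structure discovery method for high dimensional nonparametric regression, *The Annals of Statistics*, 48, 1848–1874.

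Giordano, F. and Parrella, M.L. Bias-corrected inference for multivariate nonparametric regression: model selection and oracle property, *DiSES Working Paper* 3.232, Università degli Studi di Salerno.

Juditsky, A. and Nemirovski, A. (2020) *Statistical Inference via Convex Optimization*, Princeton University Press.

Lafferty, J. and Wasserman, L. (2008) Rodeo: sparse, greedy nonparametric regression, *The Annals of Statistics*, 36, 28–63.

Lepski, O. and Serdyukova, N. (2014) Adaptive estimation under single-index constraint in a regression model, *The Annals of Statistics*, 42, 1–28.

Nemirovsky, A.S. and Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Polyanskiy, Y., Suresh, A.T. and Wu, Y. (2017) Sample complexity of population recovery, *Proceedings of COLT 2017*.

Polyanskiy, Y. and Wu, Y. (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

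Samarov, A., Spokoiny, V. and Vial, C. (2005) Component identification and estimation in nonlinear high-dimensional regression models by structural adaptation, *J. of the American Statistical Association*, 100, 429–445.

Serdyukova, N. (2026) Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation, arXiv:2610.19208.

Smolyak, S.A. (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions, *Soviet Mathematics Doklady*, 4, 240–243.

Starr, R.M. (1969) Quasi-equilibria in markets with non-convex preferences, *Econometrica*, 37, 25–38.

van Doornmalen, J., Molina, M., Verdugo, V. and Verschae, J. (2026) Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials, arXiv:2606.17319.

Yang, Y. and Tokdar, S.T. (2015) Minimax-optimal nonparametric regression in high dimensions, *The Annals of Statistics*, 43, 652–674.

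Zhang, H., Cheng, G. and Liu, Y. (2011) Linear or nonlinear? Automatic structure discovery for partially linear models, *J. of the American Statistical Association*, 106, 1099–1112.
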